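# MINIMAX BOOSTING WITH A CAPPED PRICE PER BASE RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax boosting combines strong base rules under a guarantee that charges each rule its generalization gap times its coefficient. However, this charge is unbounded in the coefficient and typically decays only as $n^{-1/2}$. This paper shows that the charge can be capped, rule by rule, at $O(\log(T)/n)$ for $T$ base rules and $n$ samples. The new bound holds in expectation for every distribution and any number of classes. It has leading constant one and does not require the marginal distribution of the instances. It also avoids the factor $\log n$ in the best existing norm-free bounds for logistic regression. A lower bound shows that the cap is optimal and determines the minimax rate of sparse weighted votes. The results are statistical: the learning algorithm takes time exponential in $T$.

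## 1 INTRODUCTION

Weighted votes are the standard way to combine classification rules. When the rules are strong, some generalize far better than others, and the combination should account for this. The MBoost method of Anonymous (2027) does so by using estimates $\boldsymbol\lambda$ of the generalization gaps $\boldsymbol\lambda^*$ as L1 penalties. Theorem 3 of that paper compares the learned coefficients $\boldsymbol\mu$ with any coefficients $\boldsymbol\mu_{\rm B}$ whose approximation error is at most $\varepsilon_{\rm approx}$:

$$R(\mathrm h^{\boldsymbol\mu})\le R_{\rm Bayes}+(\boldsymbol\lambda^*+\boldsymbol\lambda)^\top|\boldsymbol\mu_{\rm B}|+(\boldsymbol\lambda^*-\boldsymbol\lambda)^\top|\boldsymbol\mu|+\varepsilon_{\rm approx}+\varepsilon_{\rm opt}.\tag{1}$$

This bound is weakest when the ensemble can be very accurate, because confident predictions need large coefficients. It also contains the learned coefficients, assumes a known marginal, and covers only two classes. General results on logistic regression avoid the dependence on the coefficients. However, they ignore the individual gaps and pay a factor $\log n$ for every rule.

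This paper replaces the two gap terms in (1) by a remainder of order

$$\sum_{k}\min\Big\{\lambda_k|\mu_{{\rm B},k}|,\ \frac{\log(2T)}n\Big\}+\frac1n .$$

The main contributions are as follows.

- We introduce a minimax problem over label sequences with capped L1 penalties, and bound its value independently of the sample size and the number of classes.
- We prove the capped risk bound for arbitrary gap estimates chosen independently of the sample. The bound has no term involving learned coefficients.
- We determine, up to universal constants, the minimax excess risk for votes of $s$ out of $T$ binary rules. For $n\ge s^2$ it is $\min\{1,s\log(T)/n\}$, even when $s=T$.
- We show that real-valued rules do require a factor $\log n$. Hence, no bound for general logistic regression can imply these results.

**Notation:** Vectors are bold, $|\mathbf v|$ is taken componentwise, and $\|\mathbf v\|_0$ counts nonzero components. We write $[T]=\{1,\dots,T\}$, $\mathbb I\{\cdot\}$ for indicators, $\rm KL$ for the Kullback–Leibler divergence, and $\preceq$ for the semidefinite order. Logarithms are natural.

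## 2 PRELIMINARIES

We first review the closest results and then fix the setting.

### 2.1 RELATED WORK

MBoost belongs to the family of minimax and maximum-entropy methods (Balsubramani & Freund, 2016; Mazuelas et al., 2022). Remainders of the form $2\boldsymbol\lambda^\top|\boldsymbol\mu_{\rm B}|$ go back to Dudík et al. (2007). An & Dasgupta (2024) prove one for multiclass votes. Faster rates are known under conditions on the design or the curvature of the risk (van de Geer, 2008). In particular, well-specified models with variances bounded below have the sparse rate $s\log(eT/s)/n$ (Abramovich & Grinshtein, 2016). For fixed-design least squares, Rigollet & Tsybakov (2011) adapt simultaneously to sparsity and to the L1 norm. Capped L1 penalties are studied by Zhang (2010).

Without such conditions, logistic predictors with a single coefficient vector can be slow (Hazan et al., 2014), while more general predictors attain fast rates. For $T$ binary rules, Foster et al. (2018) obtain the order $T\log(n\|\boldsymbol\mu_{\rm B}\|_1)/n$, and Di Gennaro et al. (2026) reduce the computational cost. Mourtada & Gaïffas (2022) obtain $T(1+\|\boldsymbol\mu_{\rm B}\|_2^2)/n$. Qian et al. (2024) remove the norm and obtain $T\log(n)/n$. Combined with their conversion to the statistical setting, the likelihood bound of Chardon et al. (2026) gives $T\log(en/T)/n$. In each case the numerator grows with either the norm or the sample size.

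Several tools below are borrowed. These include normalized maximum likelihood and its penalized form (Shtarkov, 1987; Grünwald, 2007), and the averaging of sequential predictions (Yang & Barron, 1999) in the transductive form of Qian et al. (2024). The gain from geometric averaging appears in Barron & Cover (1991) and Heskes (1998). Lemma 5 uses the Fourier method of Esseen (1966). The lower bound uses disjoint recovery sets, as in the codes of Fazeli et al. (2015). The main new ingredient is Lemma 6, which exploits the fact that error counts are integers.

### 2.2 PROBLEM FORMULATION

Let $\mathcal Y$ be a finite label set, and let $(x_1,y_1),\dots,(x_n,y_n)$ be independent samples from a distribution $\mathrm p^*$ on $\mathcal X\times\mathcal Y$. A rule $\mathrm h$ has loss $\ell(\mathrm h,(x,y))=-\log\mathrm h(y|x)$ and risk $R(\mathrm h)=\mathbb E_{\mathrm p^*}\ell(\mathrm h,(x,y))$. The smallest risk is $R_{\rm Bayes}$.

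Let $\mathcal H=\{\hbar_1,\dots,\hbar_T\}$ be measurable maps from $\mathcal X$ to $\mathcal Y$. Let $\mathbf{er}(x,y)\in\{0,1\}^T$ have components $\mathbb I\{\hbar_k(x)\ne y\}$. The weighted vote with coefficients $\boldsymbol\mu\in\mathbb R^T$ is

$$\mathrm h^{\boldsymbol\mu}(y|x)=\frac{\exp(-\boldsymbol\mu^\top\mathbf{er}(x,y))}{\psi(x,\boldsymbol\mu)},\qquad \psi(x,\boldsymbol\mu)=\sum_{y'\in\mathcal Y}\exp(-\boldsymbol\mu^\top\mathbf{er}(x,y')).$$

For $\mathcal Y=\{-1,+1\}$, this is the sigmoid of $y\sum_k\mu_k\hbar_k(x)$. Given the vector $\mathbf e$ of empirical errors, MBoost minimizes

$$\mathbf e^\top\boldsymbol\mu+\mathbb E_{\mathrm p_x^*}\log\psi(x,\boldsymbol\mu)+\boldsymbol\lambda^\top|\boldsymbol\mu|.\tag{2}$$

The gap $\lambda_k^*$ is the absolute difference between the error probability of $\hbar_k$ and its empirical error on the $n$ samples. For estimates $\lambda_k>0$, define

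$$\rho=\mathbb E\Big\{\max_{k}\lambda_k^*/\lambda_k\Big\}.$$

The learner does not know $\rho$. We also fix code lengths $c_1,\dots,c_T$ with

$$\sum_k e^{-c_k}\le\tfrac12.\tag{3}$$

The default choice is $c_k=\log(2T)$.

The objects $\mathcal H$, $\boldsymbol\lambda$ and $\mathbf c$ are fixed before the $n$ samples are drawn. Thus, $\mathcal H$ can be an entire family of candidate networks, with the samples serving as the training set. It can also consist of rules trained in any manner on other data, with the samples serving as the validation set.

## 3 MINIMAX BOOSTING WITH CAPPED PENALTIES

Each round of the method starts from a previous rule $\mathrm g$ with positive probabilities and a vector $\mathbf e$ of previously observed errors. Given instances $\mathbf x=(x_1,\dots,x_N)$, it assigns probabilities to label sequences $\mathbf y\in\mathcal Y^N$. Define

$$\mathbf S(\mathbf y)=\sum_{i=1}^N\mathbf{er}(x_i,y_i),\qquad r(\mathbf y)=\min\big\{r\in\{1,2,\dots\}:\ |S_k(\mathbf y)-Ne_k|\le rn\lambda_k\ \ \forall k\big\}.$$

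The integer $r(\mathbf y)$ measures how much the error intervals must be widened to accommodate $\mathbf y$. The capped penalty is

$$\Omega(\boldsymbol\mu,r)=\sum_{k=1}^T\min\{2rn\lambda_k|\mu_k|,\ 10c_k\}+\log\big(r(r+1)\big).$$

For a weight $\alpha$, the target loss of a sequence is

$$L(\mathbf y)=\inf_{\boldsymbol\mu}\Big\{\sum_{i=1}^N\big[\alpha\,\ell(\mathrm g,(x_i,y_i))+(1-\alpha)\,\ell(\mathrm h^{\boldsymbol\mu},(x_i,y_i))\big]+\Omega(\boldsymbol\mu,r(\mathbf y))\Big\}.\tag{4}$$

The round solves the following problem over distributions $Q$ on $\mathcal Y^N$:

$$\min_{Q}\ \max_{\mathbf y\in\mathcal Y^N}\ \{-\log Q(\mathbf y)-L(\mathbf y)\}.\tag{5}$$

**Theorem 1.** Suppose that $\alpha=1/4$, or that $\alpha=0$ and $N=1$. For all $\mathbf x$, $\mathrm g$ and $\mathbf e$, the distribution $Q_{\mathbf x}(\mathbf y)\propto e^{-L(\mathbf y)}$ solves (5), and the minimax value is at most $1/2$.

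*Proof.* See Appendix B. □

The two branches of the penalty correspond to two treatments of a base rule. The first only locates its error count in an interval, as MBoost does, at a price proportional to its coefficient. The second encodes the count exactly, at a price independent of its coefficient.

Encoding $s$ counts directly would cost $s\log(N+1)$. With a quarter of the weight on the previous rule, the cost falls to $9s\log(2s)$, whatever that rule is. By (3), this is at most nine times the cost of naming the $s$ rules.

Given a block of $N$ labeled samples $(\mathbf x,\mathbf y)$, the round outputs

$$\mathrm h(y|x)=\frac1N\sum_{t=1}^N Q_{\mathbf x[t\leftarrow x]}\big(Y_t=y\mid Y_1=y_1,\dots,Y_{t-1}=y_{t-1}\big),\tag{6}$$

where $\mathbf x[t\leftarrow x]$ is $\mathbf x$ with its $t$th entry replaced by $x$. Algorithm 1 in Section 5 repeats this step on blocks of doubling size.

## 4 THEORETICAL ANALYSIS

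The main result bounds the risk of the learned rule in terms of the Bayes risk.

**Theorem 2.** Let $\hat{\mathrm h}$ be the output of Algorithm 1, with each problem (4) solved to within $N\varepsilon_{\rm opt}$. For every $\mathrm p^*$ and every $\boldsymbol\mu_{\rm B}$ such that

$$\mathbb E_{\mathrm p_x^*}\,{\rm KL}\big(\mathrm p^*(\cdot|x)\,\|\,\mathrm h^{\boldsymbol\mu_{\rm B}}(\cdot|x)\big)\le\varepsilon_{\rm approx},$$

we have

$$\begin{aligned}\mathbb E R(\hat{\mathrm h})\le{}& R_{\rm Bayes}+16\sum_{k=1}^T\min\Big\{(1+2\rho)\lambda_k|\mu_{{\rm B},k}|,\ \frac{5c_k}n\Big\}\\&+\frac{16\log(3+3\rho)}n+\varepsilon_{\rm approx}+\frac43\varepsilon_{\rm opt}.\end{aligned}\tag{7}$$

*Proof.* See Appendix C. □

The first branch in (7) is the counterpart of $(\lambda_k^*+\lambda_k)|\mu_{{\rm B},k}|$ in (1). The second branch is the cap. The better branch applies to each rule separately, although the learner does not know which one it is. Underestimated gaps increase $\rho$, but they leave the cap unchanged. For reliable estimates, the bound simplifies.

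**Corollary 3.** Suppose that $\lambda_k\ge1/(2\sqrt n)$ for all $k$, and that $\mathbb P\{\lambda_k^*\le\lambda_k\ \forall k\}\ge1/2$. Then

$$\mathbb E R(\hat{\mathrm h})\le R_{\rm Bayes}+80\sum_{k=1}^T\min\Big\{\lambda_k|\mu_{{\rm B},k}|,\ \frac{c_k}n\Big\}+\frac{36}n+\varepsilon_{\rm approx}+\frac43\varepsilon_{\rm opt}.\tag{8}$$

The choice $\lambda_k=\sqrt{c_k/n}$ satisfies the assumptions for every $\mathrm p^*$. The summands are then $\min\{\lambda_k|\mu_{{\rm B},k}|,\lambda_k^2\}$.

*Proof.* See Appendix C. □

In particular, the remainder for any vote of $s$ rules is at most $(80s\log(2T)+36)/n$ under the default code lengths. This holds for coefficients of any size and any number of classes. The proofs use only that $\mathbf{er}$ takes values in $\{0,1\}^T$, so they also cover other log-linear models with binary features.

MBoost itself does not satisfy such a bound. Suppose that the labels are a deterministic function of the instances, and that a minimizer $\boldsymbol\mu$ of (2) has $\mu_k\ne0$. By the optimality condition, the error of $\hbar_k$ under $\mathrm p_x^*\mathrm h^{\boldsymbol\mu}$ differs from $e_k$ by exactly $\lambda_k$. The total variation distance between this distribution and $\mathrm p^*$ is $\mathbb E_{\mathrm p^*}\{1-\mathrm h^{\boldsymbol\mu}(y|x)\}\le R(\mathrm h^{\boldsymbol\mu})$. Therefore $R(\mathrm h^{\boldsymbol\mu})\ge\lambda_k-\lambda_k^*$, even when votes can reach arbitrarily small risk.

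The next result shows that the cap cannot be lowered. For binary labels, define

$$\mathcal E(n,T,s)=\sup_{\mathcal X,\mathcal H}\ \inf_{\hat{\mathrm h}}\ \sup_{\mathrm p^*}\Big\{\mathbb ER(\hat{\mathrm h})-\inf_{\|\boldsymbol\mu\|_0\le s}R(\mathrm h^{\boldsymbol\mu})\Big\},$$

where $\mathcal H$ has $T$ rules and $\hat{\mathrm h}$ ranges over all learning methods.

**Theorem 4.** The following statements hold for binary labels.

1) If $T\ge2$ and $1\le s\le\min\{n,T\}$, then, up to universal constant factors,

$$\mathcal E(n,T,s)\asymp\min\Big\{1,\ \frac sn\Big(\log\frac{eT}s+\log\min\Big\{s,\frac ns\Big\}\Big)\Big\}.\tag{9}$$

2) If base rules may take values in $[-1,1]$, there are three rules for which every method has worst-case expected excess risk at least $\log(n+2)/(2e(n+1))$.

Both lower bounds hold even if the marginal is known, the labels are deterministic, and the competing votes have infimal risk zero.

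*Proof.* See Appendix D. □

For $n\ge s^2$, the two logarithms in (9) sum to $\log(eT)$, which matches Corollary 3. Thus, combining all $T$ rules costs $\Theta(T\log(T)/n)$ once $n\ge T^2$. The classical rate $T/n$ is unattainable, and the rate $T\log(n)/n$ is loose by an unbounded factor as $n$ grows. The second statement shows that the improvement depends on base rules returning labels.

## 5 LEARNING ALGORITHM

Algorithm 1 lists the rounds. For $N=1$, the rule in (6) is $\mathrm h(y|x)=Q_{(x)}(y)$ and uses no block samples.

**Algorithm 1** Minimax boosting with capped penalties

**Input:** samples $(x_i,y_i)_{i=1}^n$, base rules $\mathcal H$, estimates $\boldsymbol\lambda$, code lengths $\mathbf c$

**Output:** $\hat{\mathrm h}=\mathrm h_K$, where $K=\lfloor\log_2n\rfloor$

1. Obtain $\mathrm h_0$ from (6) with $N=1$, $\alpha=0$ and $\mathbf e=\mathbf{er}(x_1,y_1)$.
2. For $j=1,\dots,K$:
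   - Set $N=2^{j-1}$, $\alpha=1/4$ and $\mathrm g=\mathrm h_{j-1}$.
   - Set $\mathbf e=\frac1N\sum_{i=1}^N\mathbf{er}(x_i,y_i)$.
   - Obtain $\mathrm h_j$ from (6), using samples $N+1,\dots,2N$ as the block.

Each round inherits one quarter of the previous excess risk, while the block size only doubles. The costs of earlier rounds therefore form a convergent geometric series.

Problem (4) depends on the labels through an additive term involving $\mathrm g$ and through $\mathbf S(\mathbf y)$. Hence, the conditional probabilities in (6) can be computed by dynamic programming over at most $(N+1)^T$ count vectors. For each count vector, (4) is the minimum of $2^T$ convex problems of the form (2), with an empirical marginal. The number of such problems is polynomial in $n$ for fixed $T$, and exponential in $T$.

## 6 CONCLUSION

The price of a base rule in minimax boosting need not exceed a constant times its code length divided by the sample size. This cap holds together with the gap-based price, for any distribution and any number of classes. The lower bounds show that its order is optimal for binary rules and unattainable for real-valued ones.

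**Limitations and future work:** Bound (1) is deterministic, has smaller constants, and allows gap estimates computed from the same sample. Theorem 2 holds in expectation and requires estimates independent of that sample. Its rule is generally not a single weighted vote. Whether the rate $T\log(T)/n$ can be attained in time polynomial in $T$ is not settled here.

## APPENDICES

## A LEMMAS ON ERROR COUNTS

The first lemma bounds the probability of a single count vector. The second sums over all count vectors, and the covariance determinant cancels.

**Lemma 5.** Let $\mathbf V_1,\dots,\mathbf V_N$ be independent random vectors in $\{0,1\}^s$, and let their sum $\mathbf S$ have covariance $C$. For every $\mathbf v$,

$$\mathbb P\{\mathbf S=\mathbf v\}\le(5s)^s\det(sI+C)^{-1/2}.$$

*Proof.* Let $\mathcal B=[-1/s,1/s]^s$ and

$$F(\mathbf w)=\int_{\mathcal B}e^{\mathrm i\boldsymbol\theta^\top\mathbf w}\prod_{k=1}^s(1-s|\theta_k|)\,d\boldsymbol\theta.$$

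The Fourier transform of a triangular function is nonnegative, so $F\ge0$. Also, $F(\mathbf 0)=s^{-s}$. Hence

$$s^{-s}\,\mathbb P\{\mathbf S=\mathbf v\}\le\mathbb EF(\mathbf S-\mathbf v)\le\int_{\mathcal B}\big|\mathbb Ee^{\mathrm i\boldsymbol\theta^\top\mathbf S}\big|\,d\boldsymbol\theta.$$

Let $\mathbf V_i'$ be an independent copy of $\mathbf V_i$. For $\boldsymbol\theta\in\mathcal B$, we have $|\boldsymbol\theta^\top(\mathbf V_i-\mathbf V_i')|\le1$. Since $\cos t\le1-t^2/3$ on $[-1,1]$,

$$\big|\mathbb Ee^{\mathrm i\boldsymbol\theta^\top\mathbf V_i}\big|^2=\mathbb E\cos\big(\boldsymbol\theta^\top(\mathbf V_i-\mathbf V_i')\big)\le\exp\Big(-\tfrac23\boldsymbol\theta^\top{\rm Cov}(\mathbf V_i)\boldsymbol\theta\Big).$$

Multiply over $i$ and use $s\|\boldsymbol\theta\|_2^2\le1$. The integrand is then at most $e^{1/3}\exp(-\boldsymbol\theta^\top(sI+C)\boldsymbol\theta/3)$. The integral of this function over $\mathbb R^s$ is $e^{1/3}(3\pi)^{s/2}\det(sI+C)^{-1/2}$, and $e^{1/3}\sqrt{3\pi}<5$. □

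**Lemma 6.** Let $G$ be a positive product distribution on $\mathcal Y^N$. For $s\ge1$ and maps $\mathbf f_i:\mathcal Y\to\{0,1\}^s$, let $\mathbf S(\mathbf y)=\sum_i\mathbf f_i(y_i)$. Then

$$\sum_{\mathbf v\in\mathbb Z^s}\ \sup_P\sum_{\mathbf y:\,\mathbf S(\mathbf y)=\mathbf v}G(\mathbf y)^{1/4}P(\mathbf y)^{3/4}\le(2s)^{9s},$$

where each supremum is over all positive product distributions on $\mathcal Y^N$.

*Proof.* Define

$$\mathbf m=\mathbb E_G\mathbf S,\qquad\Sigma=sI+{\rm Cov}_G(\mathbf S),\qquad d(\mathbf v)=\|\Sigma^{-1/2}(\mathbf v-\mathbf m)\|_2.$$

Fix $\mathbf v$ and $P$. Write $G^{1/4}P^{3/4}=zU$, where $z>0$ and $U$ is a product distribution. Denote the factors of $G$ and $U$ by $G_i$ and $U_i$. Put $\kappa_i={\rm KL}(U_i\|G_i)$ and $\kappa=\sum_i\kappa_i$. Taking logarithms and averaging under $U$ gives

$$-\log z=\tfrac14{\rm KL}(U\|G)+\tfrac34{\rm KL}(U\|P)\ge\kappa/4.\tag{10}$$

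The inner sum equals $z\,U\{\mathbf S=\mathbf v\}$. The first three steps bound it independently of $P$.

*Step 1: tilting.* Let $\mathbf u=\Sigma^{-1}(\mathbf v-\mathbf m)/(10\,d(\mathbf v))$, with $\mathbf u=\mathbf 0$ if $\mathbf v=\mathbf m$. Then

$$\mathbf u^\top(\mathbf v-\mathbf m)=d(\mathbf v)/10,\qquad\|\mathbf u\|_1^2\le s\|\mathbf u\|_2^2\le\mathbf u^\top\Sigma\mathbf u\le1/100.$$

Let $M=\mathbb E_Ue^{\mathbf u^\top(\mathbf S-\mathbf m)}$ and $\tilde U=Ue^{\mathbf u^\top(\mathbf S-\mathbf m)}/M$. The distribution $\tilde U$ is a product. Its factors satisfy $U_i\le e^{1/10}\tilde U_i$, because $\mathbf u^\top\mathbf f_i$ varies by at most $\|\mathbf u\|_1$. Moreover,

$$U\{\mathbf S=\mathbf v\}=Me^{-d(\mathbf v)/10}\,\tilde U\{\mathbf S=\mathbf v\}.\tag{11}$$

*Step 2: the normalizer.* Let $a_i=\mathbf u^\top(\mathbf f_i-\mathbb E_{G_i}\mathbf f_i)$ and $b_i=e^{a_i}-1$. Since $|a_i|\le1/10$, we have $|b_i|\le1.06|a_i|$ and $|8b_i|\le1$. The inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives $\mathbb E_{G_i}b_i\le\mathbb E_{G_i}a_i^2$ and

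$$\log\mathbb E_{G_i}e^{8b_i}\le8\,\mathbb E_{G_i}b_i+64\,\mathbb E_{G_i}b_i^2\le80\,\mathbb E_{G_i}a_i^2.$$

By the variational formula for the KL divergence,

$$\log\mathbb E_{U_i}e^{a_i}\le\mathbb E_{U_i}b_i\le\tfrac18\big(\kappa_i+\log\mathbb E_{G_i}e^{8b_i}\big)\le\kappa_i/8+10\,\mathbb E_{G_i}a_i^2.$$

As $\sum_i\mathbb E_{G_i}a_i^2\le\mathbf u^\top\Sigma\mathbf u$, summing over $i$ yields

$$\log M\le\kappa/8+1/10.\tag{12}$$

*Step 3: the covariance.* We have $G_i\le2U_i+2(\sqrt{G_i}-\sqrt{U_i})^2$ pointwise. We also have the standard inequality $\sum_y(\sqrt{G_i(y)}-\sqrt{U_i(y)})^2\le\kappa_i$. For $\mathbf w\in\mathbb R^s$, the function $\xi=\mathbf w^\top(\mathbf f_i-\mathbb E_{\tilde U_i}\mathbf f_i)$ satisfies $\xi^2\le s\|\mathbf w\|_2^2$. Therefore

$${\rm Var}_{G_i}(\mathbf w^\top\mathbf f_i)\le\mathbb E_{G_i}\xi^2\le2e^{1/10}\,{\rm Var}_{\tilde U_i}(\mathbf w^\top\mathbf f_i)+2s\|\mathbf w\|_2^2\,\kappa_i.$$

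Summing over $i$ shows that $\Sigma\preceq3(1+\kappa)(sI+{\rm Cov}_{\tilde U}(\mathbf S))$. Apply Lemma 5 and the inequality $1+\kappa\le4s\,e^{\kappa/(4s)}$ to get

$$\tilde U\{\mathbf S=\mathbf v\}\le(5s)^s(12s)^{s/2}e^{\kappa/8}(\det\Sigma)^{-1/2}.\tag{13}$$

The terms in $\kappa$ cancel when (10)–(13) are combined. Thus, for every $P$,

$$z\,U\{\mathbf S=\mathbf v\}\le e^{1/10}(5s)^s(12s)^{s/2}(\det\Sigma)^{-1/2}e^{-d(\mathbf v)/10}.\tag{14}$$

*Step 4: summation.* Since $sI\preceq\Sigma$, the function $d$ differs from $d(\mathbf v)$ by at most $1/2$ on the unit cube centered at $\mathbf v$. Using also $\|\mathbf w\|_2\ge\|\mathbf w\|_1/\sqrt s$,

$$\sum_{\mathbf v\in\mathbb Z^s}e^{-d(\mathbf v)/10}\le e^{1/20}(\det\Sigma)^{1/2}\int_{\mathbb R^s}e^{-\|\mathbf w\|_2/10}d\mathbf w\le e^{1/20}(\det\Sigma)^{1/2}(20\sqrt s)^s.$$

Hence, the sum of (14) over $\mathbf v$ is at most $e^{3/20}(100\sqrt{12}\,s^2)^s\le(512s^2)^s\le(2s)^{9s}$. □

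## B PROOF OF THEOREM 1

Let $Z=\sum_{\mathbf y}e^{-L(\mathbf y)}$. The distribution $Q_{\mathbf x}=e^{-L}/Z$ makes the objective in (5) equal to $\log Z$ for every $\mathbf y$. Any other distribution is smaller than $Q_{\mathbf x}$ at some $\mathbf y$. So $Q_{\mathbf x}$ is optimal, and it remains to prove $Z\le e^{1/2}$.

Write $G(\mathbf y)=\prod_i\mathrm g(y_i|x_i)$ and $P_{\boldsymbol\mu}(\mathbf y)=\prod_i\mathrm h^{\boldsymbol\mu}(y_i|x_i)$, with $G^\alpha=1$ when $\alpha=0$. For $\mathcal J\subseteq[T]$, let $c(\mathcal J)=\sum_{k\in\mathcal J}c_k$ and

$$W_{r,\mathcal J}(\mathbf y)=\sup_{\boldsymbol\mu}P_{\boldsymbol\mu}(\mathbf y)^{1-\alpha}\exp\Big(-2rn\sum_{k\notin\mathcal J}\lambda_k|\mu_k|\Big).$$

Summing over the possible sets $\mathcal J$ on which the cap is active gives

$$Z\le\sum_{r\ge1}\frac1{r(r+1)}\sum_{\mathcal J\subseteq[T]}e^{-10c(\mathcal J)}Z_{r,\mathcal J},\qquad Z_{r,\mathcal J}=\sum_{\mathbf y:\,r(\mathbf y)=r}G(\mathbf y)^\alpha W_{r,\mathcal J}(\mathbf y).\tag{15}$$

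Fix $r$ and $\mathcal J$, and let $\mathbf S_{\mathcal J}$ be the subvector of $\mathbf S$ indexed by $\mathcal J$. Consider a nonempty cell

$$\mathcal C_{\mathbf v}=\{\mathbf y:\ r(\mathbf y)=r,\ \mathbf S_{\mathcal J}(\mathbf y)=\mathbf v\}.$$

For $\mathbf y,\mathbf y'\in\mathcal C_{\mathbf v}$ and any $\boldsymbol\mu$,

$$\big|\log P_{\boldsymbol\mu}(\mathbf y)-\log P_{\boldsymbol\mu}(\mathbf y')\big|=\big|\boldsymbol\mu^\top(\mathbf S(\mathbf y)-\mathbf S(\mathbf y'))\big|\le2rn\sum_{k\notin\mathcal J}\lambda_k|\mu_k|.$$

Consequently, $W_{r,\mathcal J}(\mathbf y)\le\sup_{\boldsymbol\mu}\min_{\mathbf y'\in\mathcal C_{\mathbf v}}P_{\boldsymbol\mu}(\mathbf y')^{1-\alpha}$. The right side does not depend on $\mathbf y\in\mathcal C_{\mathbf v}$, so

$$\sum_{\mathbf y\in\mathcal C_{\mathbf v}}G(\mathbf y)^\alpha W_{r,\mathcal J}(\mathbf y)\le\sup_{\boldsymbol\mu}\sum_{\mathbf y:\,\mathbf S_{\mathcal J}(\mathbf y)=\mathbf v}G(\mathbf y)^\alpha P_{\boldsymbol\mu}(\mathbf y)^{1-\alpha}.$$

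We now sum over $\mathbf v$, writing $s=|\mathcal J|$.

- If $s=0$, there is at most one cell, and Hölder's inequality gives $Z_{r,\mathcal J}\le1$.
- If $s\ge1$ and $\alpha=1/4$, Lemma 6 gives $Z_{r,\mathcal J}\le(2s)^{9s}$.
- If $s\ge1$, $\alpha=0$ and $N=1$, there are at most $2^s$ cells, so $Z_{r,\mathcal J}\le2^s$.

For $s\ge1$, condition (3) and the arithmetic–geometric mean inequality give $e^{-c(\mathcal J)}\le(2s)^{-s}$. Thus $Z_{r,\mathcal J}\le e^{9c(\mathcal J)}$ in all cases. Since $\sum_{r\ge1}1/(r(r+1))=1$, inequality (15) gives

$$Z\le\sum_{\mathcal J\subseteq[T]}e^{-c(\mathcal J)}=\prod_{k}(1+e^{-c_k})\le e^{1/2}.\qquad\square$$

## C PROOFS OF THEOREM 2 AND COROLLARY 3

The proof of Theorem 2 bounds the risk of one round and then solves the resulting recursion.

Consider any fixed map $\mathbf x\mapsto Q_{\mathbf x}$ with positive values, and a block of $N$ independent samples from $\mathrm p^*$. The rule (6) satisfies

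$$\mathbb ER(\mathrm h)\le\frac1N\sum_{t=1}^N\mathbb E\{-\log Q_{\mathbf x}(y_t\mid y_1,\dots,y_{t-1})\}=\frac1N\,\mathbb E\{-\log Q_{\mathbf x}(\mathbf y)\}.\tag{16}$$

The inequality uses the convexity of $-\log$, and the fact that replacing the $t$th sample by an independent test sample preserves the law of the block. The equality is the chain rule.

Suppose that (4) is solved approximately, with values $L\le\tilde L\le L+N\varepsilon_{\rm opt}$, and take $Q_{\mathbf x}\propto e^{-\tilde L}$. The normalizer can only decrease. Theorem 1 therefore gives

$$-\log Q_{\mathbf x}(\mathbf y)\le L(\mathbf y)+N\varepsilon_{\rm opt}+1/2.\tag{17}$$

Next we bound $\mathbb E\,r(\mathbf y)$. Define the norm $\|\mathbf v\|=\max_k|v_k|/(n\lambda_k)$, and let

$$\beta_m=\mathbb E\Big\|\sum_{i=1}^m\big(\mathbf{er}(x_i,y_i)-\mathbb E_{\mathrm p^*}\mathbf{er}(x,y)\big)\Big\|.$$

By Jensen's inequality, $\beta_m$ is nondecreasing in $m$. By definition, $\beta_n=\rho$. In every round, $\mathbf S(\mathbf y)$ and $N\mathbf e$ are each a sum of $N\le n$ independent copies of $\mathbf{er}(x,y)$. In the initial round, the test sample plays the role of the block. Hence

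$$\mathbb E\,r(\mathbf y)\le1+\mathbb E\|\mathbf S(\mathbf y)-N\mathbf e\|\le1+2\beta_N\le1+2\rho.$$

The function $\Omega(\boldsymbol\mu_{\rm B},\cdot)$ is increasing and concave on $[1,\infty)$. Therefore

$$\mathbb E\,\Omega(\boldsymbol\mu_{\rm B},r(\mathbf y))+1/2\le A:=\Omega(\boldsymbol\mu_{\rm B},1+2\rho)+1/2.$$

Let $\Delta_j=\mathbb ER(\mathrm h_j)-R(\mathrm h^{\boldsymbol\mu_{\rm B}})$. In each round, $\mathrm g$ and $\mathbf e$ are independent of the block. Apply (16) conditionally on them, use (17), and evaluate (4) at $\boldsymbol\mu_{\rm B}$. This gives

$$\Delta_0\le A+\varepsilon_{\rm opt},\qquad\Delta_j\le\frac{\Delta_{j-1}}4+\frac A{2^{j-1}}+\varepsilon_{\rm opt}\quad(j\ge1).$$

By induction, $\Delta_j\le4A/2^j+\frac43\varepsilon_{\rm opt}$. As $2^K>n/2$, we obtain $\Delta_K\le8A/n+\frac43\varepsilon_{\rm opt}$. Finally,

$$A\le\sum_k\min\{2(1+2\rho)n\lambda_k|\mu_{{\rm B},k}|,\ 10c_k\}+2\log(2+2\rho)+1/2.$$

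The last two terms sum to at most $2\log(3+3\rho)$, since $2e^{1/4}<3$. The expected KL divergence in the theorem equals $R(\mathrm h^{\boldsymbol\mu_{\rm B}})-R_{\rm Bayes}$, so (7) follows. □

For Corollary 3, let $X=\max_k\lambda_k^*/\lambda_k$. Changing one sample changes $X$ by at most $\max_k1/(n\lambda_k)\le2/\sqrt n$. A function of independent variables with bounded differences $d_i$ has variance at most $\frac14\sum_id_i^2$ (Boucheron et al., 2013, Chapter 3). Thus ${\rm Var}(X)\le1$.

By assumption, $X$ has a median at most $1$. A mean lies within one standard deviation of any median, so $\rho\le2$. Substituting in (7) and using $16\log9<36$ gives (8).

If $\lambda_k=\sqrt{c_k/n}$, then $\lambda_k\ge1/(2\sqrt n)$, because $c_k\ge\log2$. By Hoeffding's inequality and (3),

$$\mathbb P\{\exists k:\lambda_k^*>\lambda_k\}\le2\sum_ke^{-2c_k}\le2\Big(\sum_ke^{-c_k}\Big)^2\le1/2.\qquad\square$$

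## D PROOF OF THEOREM 4

### D.1 UPPER BOUND

The uniform rule has excess risk at most $\log2$. For $n\ge s^2$, the other term in (9) follows from Corollary 3 with $c_k=\log(2T)$ and $\varepsilon_{\rm opt}=0$.

For $s\le n<s^2$, we use Theorem 4.1 of Chardon et al. (2026). For any $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^s$, it gives

$$\sum_{\mathbf y\in\{\pm1\}^n}\ \sup_{\boldsymbol\theta\in\mathbb R^s}\prod_{i=1}^n\big(1+e^{-y_i\boldsymbol\theta^\top\mathbf z_i}\big)^{-1}\le\sum_{l=0}^s\binom nl\le(en/s)^s.$$

Take $Q_{\mathbf x}(\mathbf y)\propto\sup_{\|\boldsymbol\mu\|_0\le s}P_{\boldsymbol\mu}(\mathbf y)$ with $N=n$. Summing over supports bounds its normalizer by $(eT/s)^s(en/s)^s$. By (16), the rule (6) has expected excess risk at most $\frac sn(\log(eT/s)+\log(en/s))$, which has the required order.

### D.2 THE COST OF SELECTING RULES

In all the constructions below, $\mathcal X$ is finite, the marginal is fixed, and each labeling is the sign of a nowhere-zero vote. Scaling up that vote drives its risk to zero, so the excess risk equals the risk. Families with fewer than $T$ rules are padded arbitrarily.

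We start with a standard shattering argument. Votes of $s$ rules can realize all labelings of $\max\{2,s\}$ instances. For $s\ge2$, take an invertible $s\times s$ sign matrix as the table of predictions. For $s=1$, take the rules $(1,1)$ and $(1,-1)$.

If $T\ge4s$, more instances can be shattered. Take $b=\max\{1,s-1\}$ groups of $d=\lfloor\log_2(T/(2s))\rfloor$ instances. For each group and each sign pattern on it, include a rule with that pattern on the group and value $-1$ elsewhere. Include also the constant rule $+1$. This uses $b2^d+1\le T$ rules. Any labeling is the sum of one rule per group and $b-1$ times the constant rule, which involves at most $s$ rules.

In either case, $v\ge\max\{2,\gamma s\log(eT/s)\}$ instances are shattered, for a universal $\gamma>0$. Give mass $1/(n+1)$ to each of $v'=\min\{v-1,n+1\}$ of them, and put the remaining mass on another one. Draw the labeling uniformly.

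Each of the $v'$ instances is absent from the sample with probability $(1-\frac1{n+1})^n\ge1/e$. Its label is then a fair coin given the sample. Therefore

$$\mathcal E(n,T,s)\ge\frac{v'\log2}{e(n+1)}\gtrsim\min\Big\{1,\frac sn\log\frac{eT}s\Big\}.\tag{18}$$

### D.3 THE COST OF LEARNING COEFFICIENTS

Take $b$ groups of $M$ instances $(j,a)$, with $a\in[M]$ and $bM\le n+1$. Give each instance mass $1/(n+1)$. Put the remaining mass on an instance $x_0$ with label $-1$.

Independently for each group, let $a_j=0$ with probability $1/2$, and let $a_j$ be uniform on $[M]$ otherwise. Label $(j,a)$ positively exactly when $a=a_j$.

The average risk of any method is at least that of the posterior predictor. With probability at least $b/(2e(n+1))$, the test instance $(j,a)$ is positive and absent from the sample. On this event, the possibilities $a_j=0$ and $a_j=a$ have equal likelihood, and their prior ratio is $M$. The true label thus has posterior probability at most $1/(M+1)$. Since losses are nonnegative, the average risk is at least

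$$\frac{b\log(M+1)}{2e(n+1)}.\tag{19}$$

These labelings are the signs of $\frac12-(a-a_j)^2$. The second statement of the theorem follows by taking $b=1$, $M=n+1$, and the real-valued rules $1$, $a/M$ and $a^2/M^2$. Here $x_0$ has zero mass and is omitted.

For the first statement, we must express these quadratics using only a constant number of binary rules per group. Let $s\ge24$. By Bertrand's postulate, there is a prime $q$ with $s/24\le q^2\le s/6$. Index $b=q^2$ groups by the points of the plane $\mathbb F_q^2$, and set

$$M=\lfloor\min\{\sqrt q,\ n/s\}\rfloor\ge1.$$

Then $bM\le n$ and $M^2\le q$.

Consider vectors $\mathbf w$ with one coordinate for each of the $q^2$ points and each of the $q^2$ nonvertical lines. Define a linear map $D$ into $\mathbb R^{q^2}$ by

$$(D\mathbf w)_i=\sum_{\text{nonvertical lines }\mathcal L\ni i}w_{\mathcal L}-w_i,\qquad i\in\mathbb F_q^2.$$

For a point $j$ and an integer $t\in[q]$, choose $t$ nonvertical lines through $j$. Let $\mathbf w(j,t)\in\{0,1\}^{2q^2}$ indicate these lines and all their points other than $j$. The point $j$ lies on all $t$ chosen lines, and any other point lies on at most one. Hence

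$$D\mathbf w(j,t)=t\,\boldsymbol\delta_j,$$

where $\boldsymbol\delta_j$ is the unit vector of the point $j$.

Assign to the instances the binary vectors

$$\mathbf z(j,a)=\big(\boldsymbol\delta_j,\ \mathbf w(j,a),\ \mathbf w(j,a^2)\big)\in\{0,1\}^{5q^2},\qquad\mathbf z(x_0)=\mathbf 0.$$

Take as base rules the functions $2z_k-1$ and the constant rule. There are $5q^2+1\le s$ of them, and their linear combinations include all affine functions of $\mathbf z=(\mathbf z^{(1)},\mathbf z^{(2)},\mathbf z^{(3)})$. The affine function

$$-1+\sum_{i\in\mathbb F_q^2}\Big[\big(\tfrac32-a_i^2\big)z_i^{(1)}+2a_i(D\mathbf z^{(2)})_i-(D\mathbf z^{(3)})_i\Big]$$

equals $\frac12-(a-a_j)^2$ at $(j,a)$ and $-1$ at $x_0$. So every labeling in the prior is realized by a vote of at most $s$ rules.

We have $b\ge s/24$ and $M+1\ge\max\{2,\min\{(s/24)^{1/4},n/s\}\}$. Thus (19) gives

$$\mathcal E(n,T,s)\gtrsim\frac sn\log\min\Big\{s,\frac ns\Big\}.\tag{20}$$

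For $s<24$, inequality (20) already follows from (18). Averaging (18) and (20) proves the lower bound in (9). □
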